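# More Outliers Can Restore Exact Recovery by Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Representation (LRR) is known to recover a union of subspaces and identify the outliers exactly when the outliers are few and the data matrix is a well-behaved dictionary. We determine how far this guarantee extends for Gaussian outliers. Consider $m\sim\alpha d$ outliers drawn from $N(0,I_d/d)$, together with isotropic unit-length samples that span $r=o(d)$ dimensions, with $\rho$ samples per dimension. Call a solution exact if it flags precisely the outliers and its low-rank part has the same span as the samples. For fixed $\rho$ and $\alpha$ we find an explicit threshold $\rho^*(\alpha)$. With high probability, a suitable regularization parameter makes LRR exact above the threshold, and no parameter does below it. The threshold is not monotone: it diverges like $4/\sqrt{|1-\alpha|}$ at $\alpha=1$ and is finite on both sides. As outliers are added, LRR can therefore succeed, fail, succeed again, and fail again. For $1\ll\rho\ll\sqrt d/\log d$, the intermediate failure occupies a window around $m=d-r$ of half-width $(16+o(1))d/\rho^2$.

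## 1 Introduction

We study data of the form
$$X=X_0+C_0,\tag{1}$$
where the nonzero columns of $X_0$ are samples from a union of subspaces, and those of $C_0$ are outliers occupying the remaining positions. LRR separates the two parts by solving
$$\min_{Z,C}\ \|Z\|_*+\lambda\|C\|_{2,1}\quad\text{s.t.}\quad X=XZ+C.\tag{2}$$
How many random outliers does (2) tolerate when $\lambda$ is chosen as well as possible? Is a data set with fewer outliers always easier?

Liu, Xu and Yan (2012) proved an exact recovery theorem for (2); see also Liu et al. (2013, 2016). They assume that the row space of $X_0$ lies in that of $X$, and that the outlier fraction $\gamma$ satisfies
$$\frac{\gamma}{1-\gamma}\le\frac{324\beta^2}{49(11+4\beta)^2\mu r}.$$
Here $r$ is the rank of $X_0$, $\mu\ge1$ is its incoherence, and $\beta\le1$ measures how "relatively well-defined" the dictionary $X$ is. With $\rho$ samples per dimension, this permits fewer than $0.03\rho$ outliers. Their simulations, which use Gaussian outliers, show exact recovery with hundreds of outliers at $\rho=8$.

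We give sufficient and necessary conditions for Gaussian outliers and well-conditioned samples of rank $o(d)$. The conditions match for isotropic samples. A bounded $\rho$ then suffices for a number of outliers proportional to the ambient dimension $d$. However, LRR breaks down for every $\lambda$ before the row space assumption ceases to hold. If $\rho$ is large enough, it becomes exact again after that assumption has been violated.

Random outliers have been analyzed for sparse subspace clustering (Soltanolkotabi and Candès, 2012), thresholding (Heckel and Bölcskei, 2015) and Outlier Pursuit (Zhang et al., 2015). Lerman and Zhang (2026) establish a sharp transition for Tyler's estimator. The closest precedent for helpful outliers is the M-estimator of Zhang and Lerman (2014), which needs sufficiently many outliers and for which the authors suggest adding artificial ones. LRR differs in being exact on both sides of a bad interval.

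The divergence comes from the same inverse-Wishart quantity that causes double descent in least squares (Belkin et al., 2019; Hastie et al., 2022). To our knowledge, neither this phenomenon nor its location was known for LRR. Our proof uses the oracle-problem method of Xu, Caramanis and Sanghavi (2012), as adapted to LRR by Liu, Xu and Yan. The additional work is to solve the oracle problem asymptotically, uniformly in $\lambda$, and to obtain necessary conditions from the same certificate.

## 2 Preliminaries

### 2.1 Summary of Notations

There are $n_0$ samples and $m$ outliers in $\mathbb R^d$, and $\mathcal I_0$ is the set of outlier indices. We put
$$r=\operatorname{rank}X_0,\qquad \rho=n_0/r,\qquad \delta=d-r-m.$$
The $i$-th column of a matrix $M$ is $[M]_i$, its pseudoinverse is $M^+$, and its spectral norm is $\|M\|$. The norms $\|M\|_{2,1}$ and $\|M\|_{2,\infty}$ are the sum and the maximum of the column lengths. Vector length is $|\cdot|$.

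Limits are taken as $d\to\infty$. For matrices, $o(\cdot)$ and $O(\cdot)$ refer to the spectral norm. The letter $c$ denotes positive constants, and "w.h.p." means with probability tending to one.

### 2.2 Relation Between Exactness and Row Space

**Definition 1** An optimal solution $(Z,C)$ of (2) is *exact* if $\operatorname{span}(XZ)=\operatorname{span}(X_0)$ and the column support of $C$ is $\mathcal I_0$. LRR *succeeds* if every optimal solution is exact, and *fails* if none is.

Liu, Xu and Yan require the same support, and require the column space of $Z$ to equal the row space of $X_0$. The two notions agree wherever theirs is attainable.

**Lemma 1** For Gaussian outliers, the following holds almost surely. If $\delta\ge0$, the row space of $X_0$ lies in that of $X$, and the two notions are equivalent. If $\delta<0$, this inclusion is false.

In either case, an exact solution yields $X_0$, and hence its row space, by setting the flagged columns of $X$ to zero.

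## 3 Settings and Results

### 3.1 Problem Settings

#### 3.1.1 Outliers and Samples

All asymptotic results below assume the following.

- **(A1)** The outliers are independent $N(0,I_d/d)$ vectors, independent of the samples, and $m/d\to\alpha\in(0,\infty)$.
- **(A2)** $r=o(d)$ and $n_0\le d^{O(1)}$.
- **(A3)** The nonzero singular values of $X_0$ have bounded ratio, and $\|X_0\|_F^2\ge cn_0$.

Let $a_1,\dots,a_r$ be the nonzero eigenvalues of $X_0X_0^T$, with orthonormal eigenvectors $\xi_1,\dots,\xi_r$. We call the samples $x_i$ *isotropic* if $|x_i|=1+o(1)$ and $a_k=(1+o(1))\rho$, uniformly in $i$ and $k$.

Unit-norm tight frames of equal redundancy in mutually orthogonal subspaces are isotropic. So are, w.h.p., equally many $N(0,I_s/s)$ samples from each of several orthogonal $s$-dimensional subspaces, if $\rho\to\infty$ and $s\gg\log d$.

#### 3.1.2 Scores

Define
$$\lambda_+=\frac1{(1+\sqrt\alpha)^2},\quad \bar\alpha=\min(\alpha,1),\quad b=\alpha-\bar\alpha,\quad \kappa=\frac{\min(m,d-r)}{\max(|\delta|,\log^2d)}.$$
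For $a,\lambda>0$, let $t\in(0,1)$ solve
$$\frac t{1-t}=\lambda\sqrt{(a+b)(a+\alpha t^2)}.\tag{3}$$
After division by $t$, the left side increases to infinity and the right side decreases from infinity, so there is exactly one root. Put $u=(1-t)/t$ and $q=u(a+\alpha t^2)$, and let
$$\Phi(a,\lambda)=u^2+\frac{\kappa q^2+2\bar\alpha tq+\alpha t^2}{a^2}.\tag{4}$$

**Definition 2** The *score* of sample $x_i$ is $s_i(\lambda)=\sum_k\Phi(a_k,\lambda)\langle x_i,\xi_k\rangle^2$.

### 3.2 The Main Results

**Theorem 1** Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$.

(a) Suppose $|\delta|\ge\log^2d$. If $\lambda\le(1-\varepsilon)\lambda_+$ is chosen independently of the outliers and $\max_is_i(\lambda)\le1-\varepsilon$, then LRR succeeds w.h.p.

(b) W.h.p., LRR fails simultaneously for all $\lambda$ such that
$$\lambda\ge(1+\varepsilon)\lambda_+\qquad\text{or}\qquad\frac1{n_0}\sum_is_i(\lambda)\ge1+\varepsilon.$$

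The two parts match whenever the scores are asymptotically equal. In the next two statements, $\kappa$ is replaced by its limit $\bar\alpha/|1-\alpha|$.

**Theorem 2** For $\alpha\ne1$, the equation $\Phi(\rho,\lambda_+)=1$ has a unique root $\rho^*(\alpha)$ in $(1,\infty)$. Set $\rho^*(1)=\infty$. Assume (A1)–(A3), with isotropic samples and fixed $\rho$.

(a) If $\rho<\rho^*(\alpha)$, then w.h.p. LRR fails for all $\lambda>0$.

(b) If $\rho>\rho^*(\alpha)$, then $\Phi(\rho,\lambda)=1$ has a unique root $\lambda_-$ in $(0,\lambda_+)$. LRR succeeds w.h.p. for each fixed $\lambda\in(\lambda_-,\lambda_+)$, and fails w.h.p. for each fixed $\lambda\notin[\lambda_-,\lambda_+]$.

Moreover,
$$\rho^*(\alpha)\to1\ \ (\alpha\to0),\qquad \rho^*(\alpha)\sim\frac4{\sqrt{|1-\alpha|}}\ \ (\alpha\to1),\qquad \rho^*(\alpha)\sim\frac{\sqrt{73}-5}8\,\alpha\ \ (\alpha\to\infty).$$

Thus, for any fixed $\rho>\rho^*(2)$, optimally tuned LRR succeeds for small $\alpha$, fails near $\alpha=1$, succeeds at $\alpha=2$, and fails for large $\alpha$.

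Gaussian samples with bounded $\rho$ are not isotropic, but Theorem 1 is sharp for them too.

**Corollary 1** Assume (A1) with $\alpha\ne1$, and fix $\rho>1$. Take a fixed number of mutually orthogonal subspaces of dimension $s$, where $1\ll s\ll d$. Draw $\lfloor\rho s\rfloor$ independent $N(0,I_s/s)$ samples from each. Let $\nu_\rho$ be the Marchenko–Pastur limit of the distribution of the $a_k$, and put
$$\Psi=\min_{0<\lambda\le\lambda_+}\ \frac1\rho\int a\,\Phi(a,\lambda)\,d\nu_\rho(a).$$
If $\Psi<1$, LRR succeeds w.h.p. for some fixed $\lambda$. If $\Psi>1$, then w.h.p. it fails for all $\lambda$.

Heavier sampling narrows the interval of failure. The next result gives its width.

**Theorem 3** Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$. Let $w=16d\|X_0^+\|_F^2/n_0$, and suppose $w\gg\log^2d$.

(a) If $\alpha=1$ and $|\delta|\le(1-\varepsilon)w$, then w.h.p. LRR fails for all $\lambda>0$.

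(b) Suppose the samples are isotropic and $\rho\to\infty$, so that $w\sim16d/\rho^2$. If $|\delta|\ge(1+\varepsilon)w$, then LRR succeeds w.h.p. for each fixed $\lambda<\lambda_+$ sufficiently close to $\lambda_+$.

**Remark 1** Take isotropic samples with $r\sim d^{0.9}$ and $\rho\sim d^{0.4}$, and let $m=d-r$. The outlier fraction is only about $d^{-0.3}$, the incoherence tends to one, and the outliers span a subspace independent of the samples. Nevertheless, w.h.p. no $\lambda$ works. Appending $17d^{0.2}$ further Gaussian outliers restores exact recovery.

The failure is caused by using $X$ as the dictionary. For comparison, consider Outlier Pursuit, which replaces $XZ$ by $Z$ in (2) and in Definition 1.

**Proposition 1** Assume (A1)–(A3) with isotropic samples. Outlier Pursuit succeeds w.h.p. for each fixed $\lambda$ with $\limsup\rho^{-1/2}<\lambda<(1+\sqrt\alpha)^{-1}$.

At $m=d-r$, Outlier Pursuit therefore works for every fixed $\rho>4$, while LRR fails whenever $\rho\ll\sqrt d/\log d$.

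### 3.3 Proof Outline

The proof of Theorem 1 has three steps, carried out in Appendix A.

1. **Equivalent Conditions:** There is only one candidate for an exact solution, namely the minimizer of a strictly convex oracle problem.
2. **Dual Conditions:** Among the possible dual matrices for this candidate, we identify the one of least Frobenius norm. Its largest sample column gives a sufficient condition, and its mean squared sample column gives a necessary one.
3. **Dual Certificates:** We compute this matrix asymptotically. Its spectral constraint gives $\lambda_+$, and its column lengths give the scores.

## 4 Numerical Values

The table gives rounded values of the threshold, obtained from (3) and (4). They are not simulations, and no proof depends on them.

| $\alpha$ | 0.25 | 0.5 | 0.9 | 0.99 | 1 | 1.1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\rho^*(\alpha)$ | 2.7 | 4.4 | 12 | 40 | $\infty$ | 14 | 8.3 | 10 | 14 |

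The experiment of Liu, Xu and Yan has $d=500$, $r=25$ and $n_0=200$, so their row space assumption holds up to $\gamma\approx0.70$. At $\lambda=0.2$ they report exact recovery only up to $\gamma=0.6$. This agrees qualitatively with a breakdown before $\delta=0$.

## 5 Conclusion

For Gaussian outliers and isotropic samples of rank $o(d)$, we have located the boundary of exact recovery by LRR. No improved analysis or tuning rule can extend the guarantee into the window around $m=d-r$, although with enough samples LRR is exact on both sides of it.

Our lower bounds concern exactness as in Definition 1. They do not exclude approximate recovery, or identification of the outliers by a solution of excessive rank. The case of rank proportional to $d$, and the sharp condition for samples with unequal scores, are not settled here.

## References

M. Belkin, D. Hsu, S. Ma and S. Mandal (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 116.

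R. Bhatia (2007). *Positive Definite Matrices*. Princeton University Press.

N. Halko, P.-G. Martinsson and J. Tropp (2011). Finding structure with randomness. *SIAM Review*, 53.

T. Hastie, A. Montanari, S. Rosset and R. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50.

R. Heckel and H. Bölcskei (2015). Robust subspace clustering via thresholding. *IEEE Trans. Information Theory*, 61.

G. Lerman and T. Zhang (2026). The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu and Y. Ma (2013). Robust recovery of subspace structures by low-rank representation. *IEEE TPAMI*, 35.

G. Liu, H. Xu, J. Tang, Q. Liu and S. Yan (2016). A deterministic analysis for LRR. *IEEE TPAMI*, 38.

G. Liu, H. Xu and S. Yan (2012). Exact subspace segmentation and outlier detection by low-rank representation. *AISTATS*. arXiv:1109.1646.

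M. Soltanolkotabi and E. Candès (2012). A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 40.

H. Xu, C. Caramanis and S. Sanghavi (2012). Robust PCA via outlier pursuit. *IEEE Trans. Information Theory*, 58.

H. Zhang, Z. Lin, C. Zhang and E. Chang (2015). Exact recoverability of robust PCA via outlier pursuit with tight recovery bounds. *AAAI*.

T. Zhang and G. Lerman (2014). A novel M-estimator for robust PCA. *JMLR*, 15.

## A Proofs of Lemma 1 and Theorem 1

### A.1 Equivalent Conditions

After rotating $\mathbb R^d$ and permuting columns, we may write
$$X=\begin{bmatrix}A&B_1\\0&B_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad U=\begin{bmatrix}I_r\\0\end{bmatrix},\qquad S=AA^T=\operatorname{diag}(a_k).$$
The entries of $B$ are independent $N(0,1/d)$. Almost surely, $B_2$ has full rank and no zero column. Define
$$\Pi=I-B_2^+B_2,\quad \Gamma=S+B_1\Pi B_1^T,\quad T=(B_2^+)^TB_1^T,\quad Y=[A,\,B_1\Pi]^T\Gamma^{-1}.$$
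Direct multiplication gives
$$XY=U,\qquad Y^TY=\Gamma^{-1},\qquad [A,B_1]^T=Y\Gamma+[0,B_2]^TT.\tag{5}$$
The last identity puts the columns of $Y$ in the row space of $X$, so $Y=X^+U$.

Every optimal $Z$ satisfies $Z=X^+XZ$ (Liu, Xu and Yan, 2012, Lemma 1). Hence an exact solution has the form $Z=YL$ with $L=[A,M]$ for some $M$.

**Proof of Lemma 1** If $\delta\ge0$, then $\Pi=0$, so $Y$ spans the row space of $X_0$. So does $YL$, because $L$ has rank $r$. Conversely, if $Z$ spans that row space, then $XZ$ spans $\operatorname{span}(X_0)$.

If $\delta<0$, then $\Pi B_1^T\ne0$ almost surely. The row space inclusion would give $X^+U=[A,0]^TS^{-1}$, contradicting the formula for $Y$. ∎

For an exact solution, $M$ must minimize
$$\textbf{Oracle Problem:}\qquad \|Y[A,M]\|_*+\lambda\sum_j\sqrt{|[B_1-M]_j|^2+|[B_2]_j|^2}.$$
This function is coercive and strictly convex. From now on, $M$ is its unique minimizer and $L=[A,M]$, whether or not LRR succeeds. Let $\Delta$ be the diagonal matrix of column lengths of $B-UM$, and put
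$$H=(B-UM)\Delta^{-1},\qquad H_1=U^TH.$$

Let $P$ be the geometric mean of $\Gamma$ and $LL^T$, that is, the unique positive definite solution of
$$P\Gamma^{-1}P=LL^T=S+MM^T.\tag{6}$$
The geometric mean is monotone in each argument (Bhatia, 2007, Chapter 4), so $P\succeq S$.

Set $\Omega=Y\Gamma P^{-1}L$. It has the same row and column spaces as $YL$. Also, $\Omega\Omega^T=Y\Gamma Y^T$ is a projection, and $YL\Omega^T=YPY^T\succeq0$. Thus $\Omega$ is the polar factor of $YL$, and
$$\partial\|YL\|_*=\{\Omega+W:\ Y^TW=0,\ WL^T=0,\ \|W\|\le1\}.\tag{7}$$
Since $Y^T\Omega=P^{-1}L$, stationarity in the oracle problem reads
$$P^{-1}M=\lambda H_1.\tag{8}$$

### A.2 Dual Conditions

Define
$$R=\lambda B_2\Delta^{-1}M^T+T\Gamma^{-1}P,\qquad Q_0=\begin{bmatrix}P^{-1}A\\-RS^{-1}A\end{bmatrix}.$$

**Lemma 2**

(a) If $\lambda\|X^TH\|<1$ and $\|Q_0\|_{2,\infty}<\lambda$, then LRR succeeds.

(b) If some optimal solution is exact, then $\lambda\|X^TH\|\le1$ and $\|Q_0\|_F^2\le\lambda^2n_0$.

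**Proof** Consider any $Q$ whose first $r$ rows are $P^{-1}L$ and whose remaining rows are $Q_\perp=[F,\lambda B_2\Delta^{-1}]$. By (8), its outlier block is $\lambda H$. By (5) and (6),
$$X^TQ=\Omega+W,\qquad W=[0,B_2]^T(Q_\perp+TP^{-1}L),$$
$$Y^TW=0,\qquad WL^T=[0,B_2]^T(FA^T+R).\tag{9}$$

(b) Optimality supplies $Q\in\lambda\partial\|C\|_{2,1}$ with $X^TQ\in\partial\|YL\|_*$. Its outlier block is $\lambda H$, which gives the first inequality. Its sample columns have length at most $\lambda$.

By (7), $U^TQ=Y^TX^TQ=P^{-1}L$, so $Q$ has the form above. Equations (7) and (9) now give $B_2^T(FA^T+R)=0$. The columns of $R$ lie in the range of $B_2$, and so
$$-RS^{-1}A=(B_2B_2^+)\,F\,(A^TS^{-1}A).$$
Both outer factors are orthogonal projections. Thus $\|Q_0\|_F$ is at most the Frobenius norm of the sample block of $Q$, which is at most $\lambda\sqrt{n_0}$.

(a) Take $Q=[Q_0,\lambda H]$, so that $WL^T=0$. Split $W=[W_1,W_2]$ into sample and outlier columns. The rows of $W_1$ lie in the row space of $A$. Therefore $W_1=-W_2M^TS^{-1}A$ and
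$$WW^T=W_2(I+M^TS^{-1}M)W_2^T.$$
Since $\Omega^TW=0$ and $\Omega^T\Omega=L^T(LL^T)^{-1}L$, we have
$$\lambda^2H^TXX^TH=M^T(LL^T)^{-1}M+W_2^TW_2.$$
By hypothesis this matrix is $\prec I$. The Woodbury identity gives $W_2^TW_2\prec(I+M^TS^{-1}M)^{-1}$, so $\|W\|<1$. Hence $Q$ certifies that $(YL,X-UL)$ is optimal.

Any optimal $(Z',C')$ must attain equality in
$$\|Z'\|_*+\lambda\|C'\|_{2,1}\ge\langle X^TQ,Z'\rangle+\langle Q,C'\rangle=\langle Q,X\rangle.$$
As $\|Q_0\|_{2,\infty}<\lambda$, the sample columns of $C'$ vanish. As $\|W\|<1$, the columns of $Z'$ lie in $\operatorname{span}(Y)$. Thus $\operatorname{span}(XZ')=\operatorname{span}(U)$. Every outlier column of $C'$ is nonzero because $B_2$ has no zero column. ∎

### A.3 Solving the Oracle Problem

We use four standard facts about Gaussian matrices.

**(G1)** W.h.p., $\|B_1\|_{2,\infty}=o(1)$, all columns of $B_2$ have length $1+o(1)$, and both $\|B\|$ and $\|B_2\|$ equal $1+\sqrt\alpha+o(1)$.

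**(G2)** W.h.p.,
$$B_1B_1^T=\alpha I+o(1),\qquad B_1\Pi B_1^T=bI+o(1),\qquad B_1B_2^TB_2B_1^T=\alpha I+o(1).$$
Indeed, let $K$ be symmetric, of bounded norm, and independent of $B_1$. Bernstein's inequality and a net of size $9^r=e^{o(d)}$ give $B_1KB_1^T=(\operatorname{tr}K/d)I+o(1)$.

**(G3)** For a fixed unit vector $v$, rotational invariance and the inverse-Wishart identity give
$$|Tv|^2\overset{d}{=}\chi^2_{\min(m,d-r)}\big/\chi^2_{|\delta|+1}.$$
Consequently, for any polynomially many fixed unit vectors, w.h.p. all satisfy $|Tv|^2\ge(1-o(1))\kappa$. If $|\delta|\ge\log^2d$, all satisfy $|Tv|^2=(1+o(1))\kappa$.

**(G4)** If $|\delta|\ge\log^2d$, then $\mathbb E\|T\|=O(\sqrt\kappa+\kappa\sqrt{r/d})$. This follows from Propositions 10.1 and 10.2 of Halko et al. (2011). The first gives $\mathbb E\|KG\|\le\|K\|_F+\sqrt r\|K\|$ for a standard Gaussian $G$ with $r$ columns. The second gives $\mathbb E\|G^+\|_F^2=k/(h-1)$ and $\mathbb E\|G^+\|\le e\sqrt{k+h}/h$ for a standard Gaussian $G$ of size $k\times(k+h)$, with $k,h\ge2$.

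The next two lemmas are deterministic consequences of (G1) and (G2). Their error terms are uniform over all $\lambda>0$.

**Lemma 3** Let $N=I-(I+\lambda P)^{-1}$. Then $\Delta=I+o(1)$, $M=NB_1+o(1)$ and $\|H\|\le\|B\|+o(1)$. For large $d$,

- $\lambda\|X^TH\|<1$ if $\lambda\le(1-\varepsilon)\lambda_+$;
- $\lambda\|X^TH\|>1$ if $\lambda\ge(1+\varepsilon)\lambda_+$.

**Proof** Equation (8) says that $B_1=\lambda PH_1+H_1\Delta$. Therefore
$$[B_1-M]_j=\Delta_{jj}(\lambda P+\Delta_{jj}I)^{-1}[B_1]_j,$$
which has length at most $|[B_1]_j|$. By (G1), $\Delta=I+o(1)$.

The same equation can be written as
$$H=J\tilde B,\qquad J=\operatorname{diag}\big((I+\lambda P)^{-1},I\big),\qquad\tilde B=B-H(\Delta-I).$$
Since $0\prec J\preceq I$, we obtain $\|H\|\le\|B\|+o(1)$ and $\tilde B=B+o(1)$. It follows that $M=B_1-H_1\Delta=NB_1+o(1)$.

If $\lambda\le(1-\varepsilon)\lambda_+$, then $\lambda\|B\|^2\le1$. Using $S\preceq P$, we get
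$$\lambda XX^T=\lambda BB^T+\lambda USU^T\preceq J^{-1}.$$
Hence $\lambda^2H^TXX^TH\preceq\lambda\tilde B^TJ\tilde B\preceq\lambda\|\tilde B\|^2I\prec I$.

Finally, $B^TH=B^TJB+o(1)$ and $B^TJB\succeq B_2^TB_2$. Thus $\|X^TH\|\ge1/\lambda_+-o(1)$, which proves the last claim. ∎

Let $a_*=\min_ka_k$. By (A3), all $a_k$ are of order $a_*$, and $a_*\ge c\rho\ge c$. With $t$ as in (3), put
$$p(a,\lambda)=\sqrt{(a+b)(a+\alpha t^2)}.$$
Then
$$a\le p\le a+\alpha,\qquad t=\frac{\lambda p}{1+\lambda p},\qquad u=\frac1{\lambda p},\qquad\lambda q=\frac p{a+b}.\tag{10}$$
Write $p_k,t_k,u_k,q_k$ for the values at $a=a_k$. The numbers $\lambda q_k$ are bounded above and away from zero. Set
$$P_0=\operatorname{diag}(p_k),\qquad N_0=\operatorname{diag}(t_k),\qquad\Gamma_0=S+bI.$$

**Lemma 4** We have $P=P_0+o(a_*)$ and $N=N_0+o(1)$. The matrix $E=\Gamma^{-1}P-\Gamma_0^{-1}P_0$ is both $o(1)$ and $O(1/a_*)$.

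**Proof** Both $\Gamma$ and $LL^T$ lie between $S$ and $S+O(1)I$, hence so does $P$. The same is true of $P_0$ and $\Gamma_0$. This proves $E=O(1/a_*)$, and proves the first claim along any subsequence on which $a_*\to\infty$.

Suppose the first claim is false. Then there is a sequence of instances with $a_*$ bounded, $\|P-P_0\|\ge c$, and $\lambda\to\ell\in[0,\infty]$. Let $\phi(x)=\ell x/(1+\ell x)$, interpreted as $1$ when $\ell=\infty$. By (6), (G2) and Lemma 3,
$$P\Gamma_0^{-1}P=S+\alpha\phi(P)^2+o(1).$$

Pass to the $C^*$-algebra of bounded matrix sequences modulo sequences tending to zero in norm. There $P$ and $S$ are positive and invertible, and the equation holds without an error term. Taking its commutator with $P$ shows that $D=PS-SP$ satisfies
$$D+GDG^*=0,\qquad G=P\Gamma_0^{-1}.$$
The element $G$ is similar to a positive invertible element. Left multiplication by $G$ and right multiplication by $G^*$ are therefore commuting operators with spectra in $(0,\infty)$. Their product also has spectrum in $(0,\infty)$, so $D=0$.

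Thus $P$ and $S$ commute, and every point $(x,a)$ of their joint spectrum satisfies
$$x^2=(a+b)(a+\alpha\phi(x)^2).$$
Dividing by $x^2$ shows that this equation has a unique positive root $p(a,\ell)$. Uniqueness and the bounds $a\le p\le a+\alpha$ make the root jointly continuous in $a>0$ and $\ell\in[0,\infty]$. Hence $P=p(S,\ell)=P_0$ in the quotient algebra, a contradiction.

The resolvent identity now gives
$$\|N-N_0\|\le\frac{\lambda\|P-P_0\|}{(1+\lambda a_*)^2}=o(1).$$
Since $\Gamma=\Gamma_0+o(1)$, we also have $E=o(1)$. ∎

### A.4 Obtaining Dual Certificates

Lemmas 2(b) and 3 prove failure for all $\lambda\ge(1+\varepsilon)\lambda_+$. We may therefore assume $\lambda\le2$. By Lemmas 3 and 4,
$$P^{-1}=(I+o(1))P_0^{-1},\qquad R=R_0+TE+o(1),\tag{11}$$
where
$$R_0=\lambda B_2B_1^TN_0+T\Gamma_0^{-1}P_0.$$
By (G2), $B_1B_2^TT=B_1(I-\Pi)B_1^T=\bar\alpha I+o(1)$. Using also (10), we obtain, uniformly in $z\in\mathbb R^r$,
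$$|R_0z|^2=\lambda^2\sum_k(\alpha t_k^2+2\bar\alpha t_kq_k)z_k^2+|T\Gamma_0^{-1}P_0z|^2+o(|z|^2).\tag{12}$$
Note also that $\kappa\ge c$.

**Proof of Theorem 1(b)** Apply (G3) to the coordinate vectors $e_1,\dots,e_r$, which do not depend on $\lambda$. By (12), $|R_0e_k|^2\ge c|Te_k|^2\ge c$, and
$$|R_0e_k|^2\ge(1-o(1))\lambda^2(\alpha t_k^2+2\bar\alpha t_kq_k+\kappa q_k^2).$$
The error in (11) satisfies
$$\|(R-R_0)S^{-1/2}\|_F\le o(1)\,\frac{\|T\|_F+\sqrt r}{\sqrt{a_*}}=o\big(\|R_0S^{-1/2}\|_F\big).$$
Therefore, uniformly in $\lambda\le2$,
$$\|Q_0\|_F^2=\|P^{-1}A\|_F^2+\|RS^{-1/2}\|_F^2\ge(1-o(1))\lambda^2\sum_ka_k\Phi(a_k,\lambda).$$
The last sum equals $\sum_is_i(\lambda)$, so Lemma 2(b) finishes the proof. ∎

**Proof of Theorem 1(a)** Let $z_i=S^{-1}[A]_i$. From (4) and (10),
$$\lambda^2s_i(\lambda)\ge c\kappa|z_i|^2.\tag{13}$$
Moreover,
$$\max_i|z_i|^2\ge\frac{\operatorname{tr}S^{-1}}{n_0}\ge\frac c{\rho a_*}\ge\frac c{a_*^2}.$$
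All scores are at most one, so $\kappa=O(a_*^2)$. Combining (G4), Markov's inequality, both bounds on $E$, and $r=o(d)$, we get $\|TE\|=o(\sqrt\kappa)$ w.h.p. Hence $|(R-R_0)z_i|=o(\sqrt\kappa\,|z_i|)$ for every $i$.

Now apply (G3) to the normalized vectors $\Gamma_0^{-1}P_0z_i$. There are polynomially many, and they are independent of $B$. Equations (11)–(13) give, uniformly in $i$,
$$|[Q_0]_i|^2=|P^{-1}[A]_i|^2+|Rz_i|^2=(1+o(1))\lambda^2s_i(\lambda)<\lambda^2.$$
Lemma 3 supplies the other hypothesis of Lemma 2(a). ∎

## B Proof of Theorem 3

(a) Here $b=0$ and $\lambda_+=1/4$, and (10) gives $\lambda q_k\ge1$. Also $\kappa\ge(1-o(1))d/((1-\varepsilon)w)$. Hence
$$\frac1{n_0}\sum_is_i(\lambda)\ge\frac{\kappa\operatorname{tr}S^{-1}}{\lambda^2n_0}\ge\frac{1-o(1)}{16(1-\varepsilon)\lambda^2}.$$
For small enough $\varepsilon'>0$, this exceeds $1+\varepsilon'$ whenever $\lambda\le(1+\varepsilon')/4$. Theorem 1(b) then covers every $\lambda$.

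(b) For fixed $\lambda$ and $\rho\to\infty$, (10) gives $u_k\to0$ and $\lambda q_k\to1$. Thus
$$s_i(\lambda)=(1+o(1))\frac{\kappa}{\lambda^2\rho^2}+o(1).$$
If $\alpha\ne1$, this tends to zero. If $\alpha=1$, it is at most $1/(16(1+\varepsilon)\lambda^2)+o(1)$, which is bounded below one for $\lambda$ near $1/4$. Apply Theorem 1(a). ∎

## C Proof of Theorem 2

If $\alpha=1$, then $w$ is of order $d$ while $\delta=o(d)$, and Theorem 3(a) applies. Let $\alpha\ne1$. We need two monotonicity properties.

**Monotonicity in $\rho\ge1$.** Fix $\lambda$. By (3), $t$ increases with $\rho$, so $u$ decreases. The ratio $\tau=t/\rho$ satisfies
$$\lambda^{-2}=(1-\rho\tau)^2(1+b/\rho)(\tau^{-2}+\alpha\rho).$$
The right side decreases in $\tau$. The derivative of its logarithm with respect to $\log\rho$ is
$$-\frac{2t}{1-t}-\frac b{\rho+b}+\frac{\alpha t^2}{\rho+\alpha t^2}.$$
Since $\alpha t^2\le b+t^2$, the last term is at most $b/(\rho+b)+t^2$. The derivative is therefore negative, and $\tau$ decreases with $\rho$. So does $(\lambda q/\rho)^2=(1/\rho+\alpha\tau^2)/(\rho+b)$. It follows that
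$$\Phi=u^2+\kappa(q/\rho)^2+2\bar\alpha\tau(q/\rho)+\alpha\tau^2$$
is strictly decreasing in $\rho$. It tends to zero as $\rho\to\infty$.

**Monotonicity in $\lambda\le\lambda_+$.** Fix $\rho$, and note that $t$ increases with $\lambda$. If $t\le1/2$, then $\Phi>1$. If $t\ge1/2$, then (10) gives $\rho+\alpha\ge p\ge1/\lambda_+$, that is,
$$\rho\ge1+2\sqrt\alpha.\tag{14}$$
In this range, $q=\rho u+\alpha t(1-t)$ decreases in $t$, and $(u^2)'\le-2(1-t)$. Furthermore,
$$(2\bar\alpha tq+\alpha t^2)'=2\bar\alpha\big(-\rho+\alpha(2t-3t^2)\big)+2\alpha t.$$
For $\alpha<1$, this is negative by (14). For $\alpha>1$, it equals $-2\rho+6\alpha t(1-t)$, which by (14) is at most $\tfrac32(1-t)\rho^2$. In both cases, $\Phi$ is strictly decreasing in $\lambda$ wherever $t\ge1/2$.

**The threshold.** At $\rho=1$, inequality (14) is false, so $\Phi(1,\lambda_+)>1$. Hence $\rho^*(\alpha)$ exists and is unique.

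By isotropy, all scores converge to $\Phi(\rho,\lambda)$, uniformly on compact intervals of $\lambda>0$. By (10), they are also at least $c/\lambda^2$, which handles small $\lambda$.

If $\rho<\rho^*(\alpha)$, then $\Phi>1$ on $(0,\lambda_+]$. By continuity, $\Phi\ge1+2\varepsilon$ on $(0,(1+\varepsilon)\lambda_+]$ for some $\varepsilon>0$, and Theorem 1(b) gives part (a). If $\rho>\rho^*(\alpha)$, then $\Phi$ crosses one exactly once in $(0,\lambda_+)$, and Theorem 1 gives part (b).

**Asymptotics.** Take $\lambda=\lambda_+$.

- If $\alpha\to0$ with $\rho$ fixed, then $\Phi\to\rho^{-2}$.
- If $\alpha\to1$ with $\rho=y/\sqrt{|1-\alpha|}$, then $\Phi\to16/y^2$.
- If $\alpha\to\infty$ with $\rho=y\alpha$, the second term of (4) vanishes, and (3) becomes $t/(1-t)=\sqrt{(1+y)(y+t^2)}$. The limit of $u^2$ is below or above one according as $(1+y)(y+\tfrac14)$ is above or below one. Equality holds at $y=(\sqrt{73}-5)/8$.

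Monotonicity in $\rho$ converts these limits into the three stated formulas. ∎

## D Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1** W.h.p. the $a_k$ lie in a fixed compact subset of $(0,\infty)$, so (A2) and (A3) hold. By the Marchenko–Pastur law, the mean score in each subspace converges to $\rho^{-1}\int a\Phi\,d\nu_\rho$, uniformly on compact intervals of $\lambda>0$. It is also at least $c/\lambda^2$.

Within each subspace, the right singular vectors are Haar distributed and independent of the singular values. For fixed $\lambda$, each score is therefore a bounded quadratic form in a uniform unit vector of dimension $\lfloor\rho s\rfloor$. Concentration on the sphere and a union bound show that all scores have the same limit. Theorem 1 and continuity in $\lambda$ give both claims. ∎

**Proof of Proposition 1** Use the oracle problem and Lemma 2(a) with the identity as dictionary. This replaces $Y$, $\Gamma$ and $T$ by $U$, $I$ and $0$, and replaces $X^TQ$ by $Q$. Now $Q=\Omega+W$, where $W$ consists of $r$ zero rows above $Q_\perp$. The same calculation shows that $\lambda\|H\|<1$ implies $\|W\|<1$, and hence $\|Q\|\le1$.

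The bound $\|H\|\le1+\sqrt\alpha+o(1)$ in Lemma 3 used only (8), (G1) and $P\succ0$, so it still holds. Thus $\lambda\|H\|<1$. Finally, $Q_0=Q_0A^TS^{-1}A$ gives
$$|[Q_0]_i|\le|S^{-1/2}[A]_i|=(1+o(1))\rho^{-1/2}<\lambda.$$
Both strict dual conditions hold, so every optimal solution is exact. ∎
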